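# SHARP EXPONENTS FOR THE SUFFICIENCY OF FIRST-ORDER CONDITIONS IN ELLIPTIC NEUMANN PROBLEMS WITH NONLINEAR CONTROLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Neumann problem for a semilinear elliptic equation in dimension $n\ge2$ is controlled through a nonlinear term. The cost depends only on the state, the coefficients are measurable, and the data belong to $L^p$ with $n/2<p<\infty$. We determine all exponents $\gamma$ for which first-order conditions, together with the bound $|\{|\sigma|<\varepsilon\}|\le K\varepsilon^\gamma$ on the switching function $\sigma$, imply $L^2$-local optimality throughout this class. For Pontryagin's principle, the exact range is $\gamma\ge np/(2p-n)$. If the Hamiltonian is convex in the control, it is $\gamma>1$, $\gamma\ge np/(4p-n)$. For tracking an $L^2$ target in three dimensions, the critical exponents are therefore $6$ and $6/5$. If the Hamiltonian is uniformly convex in the control, stationarity alone gives quadratic growth. The corresponding ranges for $L^\infty$-local optimality are also found. Explicit counterexamples cover all excluded exponents.

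**Key words.** optimal control, semilinear elliptic equation, structural assumption, sufficient optimality conditions, Harnack inequality, counterexamples

**AMS subject classifications.** 35J61, 49K20, 49K30

## 1. Introduction

We study the control problem

$$
\text{(P)}\qquad \min_{u\in\mathcal U_{ad}}J(u)=\int_\Omega L(x,y_u(x))\,dx,
$$

where $\mathcal U_{ad}=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\text{ a.e.}\}$ for real numbers $\alpha<\beta$, and the state $y_u$ solves

$$
Ay=f(x,y,u)\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma. \tag{1.1}
$$

Let $\bar u$ be a stationary control, and let $\sigma$ be its switching function, which represents $J'(\bar u)$. The *structural assumption* with exponent $\gamma$ requires $|\{|\sigma|<\varepsilon\}|\le K\varepsilon^\gamma$. The value $\gamma=\infty$ means that $|\sigma|$ is bounded away from zero.

For $n\in\{2,3\}$, Casas and Tröltzsch [4] proved two sufficiency theorems for (P). If $\gamma=\infty$, then $\bar u$ is locally optimal in $L^\infty(\Omega)$ [4, Theorem 5.3]. If the Hamiltonian is uniformly convex in the control, then $\bar u$ is locally optimal in $L^2(\Omega)$, provided that either $\gamma>1$ or $J''(\bar u)$ is positive on the critical cone [4, Theorem 6.1].

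We determine how far these hypotheses can be weakened. The answer involves the integrability exponent $p>n/2$ of the data through the numbers

$$
\gamma_P=\frac{np}{2p-n},\qquad \gamma_C=\frac{np}{4p-n}. \tag{1.2}
$$

- If only stationarity is known, then $\gamma=\infty$ cannot be replaced by any finite exponent.
- If Pontryagin's principle holds, then $\gamma\ge\gamma_P$ implies $L^2$-local optimality. No smaller exponent implies even $L^\infty$-local optimality.
- If the Hamiltonian is convex in the control, as in all control-affine problems, then $L^2$-local optimality follows exactly when $\gamma>1$ and $\gamma\ge\gamma_C$. The range for $L^\infty$-local optimality is the same, except that it also contains $\gamma=1$ when $n=2$.
- If the Hamiltonian is uniformly convex in the control, then both alternative hypotheses of [4, Theorem 6.1] can be deleted.

Sharpness refers to the whole class of section 2, in which $A$ and $f$ depend measurably on $x$. Subclasses may have smaller thresholds. We also obtain the exact range for a weighted growth condition on the Hamiltonian that does not force $\bar u$ to be bang-bang. Finally, we show that the conclusion of [4, Theorem 6.1] is itself restrictive: for $n\le3$, quadratic growth in $L^2(\Omega)$ occurs only at the pointwise smallest or largest reachable state.

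The structural assumption was used for regularization and discretization estimates in [15, 7], and with various exponents in [3, 14]. Casas, D. Wachsmuth, and G. Wachsmuth [5, 6] combined the case $\gamma=1$ with a lower bound on $J''(\bar u)$ to obtain quadratic growth in $L^1(\Omega)$ for linear and bilinear controls. The more recent conditions in [11, 8] concern controls that enter the equation additively, and they involve the second variation. For nonlinear controls, Bayen, Bonnans, and Silva [2] characterized quadratic growth at strong minima through growth of the Hamiltonian and a second-order condition. Like them, we expand the cost in terms of increments of the Hamiltonian. A sign condition on the adjoint state was used in [1] to prove global optimality for convex or concave nonlinearities. We are not aware of earlier results involving the exponents (1.2).

The main difficulty is the mixed state-control term in the expansion of $J$. For $n\ge3$ it is not bounded by a multiple of $\|u-\bar u\|_{L^1}^2$, so $\gamma>1$ need not be enough. We show that $\gamma>1$ forces the adjoint state to have one sign. Harnack's inequality then yields a sharp estimate of the mixed term, with an exponent that does not depend on the ellipticity constants.

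## 2. Assumptions and preliminary results

Fix $n\ge2$ and $p\in(n/2,\infty)$, and put $\mu=2-n/p\in(0,2)$. Then

$$
\gamma_P=\frac n\mu>1,\qquad \frac n4<\gamma_C=\frac n{\mu+2}<\gamma_P .
$$

We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$ and set $\Omega_r(x)=\Omega\cap B_r(x)$. Subscripts on $f$ and $L$ denote partial derivatives.

*Assumption 1.* The set $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain with boundary $\Gamma$, and $Ay=-\operatorname{div}(\mathbf a\nabla y)+a_0y$. The matrix $\mathbf a$ is measurable, bounded, and uniformly elliptic, and $0\le a_0\in L^\infty(\Omega)$ with $a_0\not\equiv0$. The conormal derivative is denoted by $\partial_{n_A}$.

*Assumption 2.* The function $f$ is measurable in $x$ and $C^2$ in $(y,u)$. We have $f(\cdot,0,\alpha)\in L^p(\Omega)$, and $f_y\le0$ for $u\in[\alpha,\beta]$. The first and second derivatives in $(y,u)$ are bounded on $\Omega\times[-M,M]\times[\alpha,\beta]$ for every $M$.

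*Assumption 3.* The function $L$ is measurable in $x$ and $C^2$ in $y$. We have $L(\cdot,0)\in L^1(\Omega)$ and $L_y(\cdot,0)\in L^p(\Omega)$, and $L_{yy}$ is bounded on $\Omega\times[-M,M]$ for every $M$.

These assumptions hold throughout. They are implied by those of [4], with $p$ equal to the exponent $\bar p$ used there. The states $y_u$, $u\in\mathcal U_{ad}$, exist, are unique, and are uniformly bounded in $H^1(\Omega)\cap C(\bar\Omega)$; see [13, Chapter 4].

Let $G$ and $G^*$ be the solution operators of the homogeneous Neumann problems for $A$ and its adjoint $A^*$. They preserve positivity and map $L^p(\Omega)$ continuously into $H^1(\Omega)\cap C^{0,\lambda}(\bar\Omega)$ for some $\lambda>0$.

We use the following form of Harnack's inequality.

**Lemma 2.1.** *There are $r_0,C>0$ and $N\ge1$ with the following property. If $\psi\in L^p(\Omega)$ and $w\in\{G\psi,G^*\psi\}$ is nonnegative, then*

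$$
\sup_{\Omega_r(x)}w\le C\Big(\inf_{\Omega_r(x)}w+r^\mu\|\psi\|_{L^p(\Omega_{Nr}(x))}\Big)\qquad\forall x\in\bar\Omega,\ 0<r\le r_0 .
$$

*Proof.* In interior balls, this is the combination of [9, Theorems 8.17 and 8.18]. Near $\Gamma$, flatten the boundary by a bi-Lipschitz map and reflect $w$ evenly. Because the conormal derivative vanishes, the extension is a weak solution of a uniformly elliptic equation with bounded measurable coefficients and reflected right-hand side. The interior result applies to it, and finitely many charts cover $\Gamma$. □

**Lemma 2.2.** *Let $d=n-2$ if $n\ge3$, and let $d\in(0,1)$ be arbitrary if $n=2$. For $0\le\psi\in L^\infty(\Omega)$,*

$$
(G\psi)(x)+(G^*\psi)(x)\le C\int_\Omega|x-\xi|^{-d}\psi(\xi)\,d\xi\qquad\forall x\in\Omega, \tag{2.1}
$$

$$
\|G\psi\|_2\le C_\ell\|\psi\|_{2n/(n+\ell)}\qquad\text{if }0<\ell\le n\text{ and }\ell<4 . \tag{2.2}
$$

*Proof.* The kernel bound is classical; we derive it from Lemma 2.1. Put $s=2n/d$. Since $H^1(\Omega)\subset L^s(\Omega)$, the operator $G$ is bounded from $L^{s'}(\Omega)$ to $L^s(\Omega)$.

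Given $x\ne\xi$, let $r=c_0|x-\xi|$, where the constant $c_0$ is so small that $r\le r_0$ and $B_{Nr}(x)\cap B_{Nr}(\xi)=\emptyset$. Let $\chi$ be the indicator function of $\Omega_r(x)$. Lemma 2.1 and $|\Omega_r(\xi)|\ge cr^n$ give

$$
\sup_{\Omega_r(\xi)}G\chi\le Cr^{-n/s}\|G\chi\|_s\le Cr^{n/s'-n/s}=Cr^{n-d}.
$$

If $\psi$ vanishes outside $\Omega_r(\xi)$, a second application of Lemma 2.1 yields

$$
(G^*\psi)(x)\le Cr^{-n}\int_\Omega\chi\,G^*\psi=Cr^{-n}\int_\Omega\psi\,G\chi\le Cr^{-d}\|\psi\|_1 .
$$

This is the bound for $G^*\psi$ in (2.1). For general $\psi$, partition $\Omega\setminus\{x\}$ into countably many pieces, each contained in such a set $\Omega_r(\xi)$, and sum. The argument for $G$ is the same.

Finally, (2.2) follows from Young's convolution inequality, because $|\cdot|^{-d}$ belongs locally to $L^{2n/(2n-\ell)}$. □

From now on, $\bar u\in\mathcal U_{ad}$ is fixed and $\bar y$ is its state. The adjoint state $\bar\varphi$ solves

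$$
A^*\bar\varphi=f_y(x,\bar y,\bar u)\bar\varphi+L_y(x,\bar y)\ \text{ in }\Omega,\qquad\partial_{n_{A^*}}\bar\varphi=0\ \text{ on }\Gamma. \tag{2.3}
$$

The increment of the Hamiltonian $L+\varphi f$ and the switching function are

$$
h(x,s)=\bar\varphi(x)\big[f(x,\bar y(x),s)-f(x,\bar y(x),\bar u(x))\big],\qquad \sigma(x)=\partial_sh(x,\bar u(x)).
$$

In particular, $|\sigma|\le C|\bar\varphi|$. With each $u\in\mathcal U_{ad}$ we associate

$$
v=u-\bar u,\qquad z=y_u-\bar y,\qquad g=f(\cdot,\bar y,u)-f(\cdot,\bar y,\bar u),
$$

so that $|g|\le C|v|$, and we define

$$
D(u)=\int_\Omega h(x,u(x))\,dx=\int_\Omega\bar\varphi g\,dx .
$$

**Lemma 2.3.** *For all $u\in\mathcal U_{ad}$,*

$$
|J(u)-J(\bar u)-D(u)|\le C(R_1+R_2), \tag{2.4}
$$

*where $R_1=\int_\Omega|g|\,G^*(|\bar\varphi||v|)\,dx$ and $R_2=\|G|g|\|_2^2$. Moreover,*

$$
R_1+R_2\le C\|v\|_p\|g\|_1 . \tag{2.5}
$$

*Proof.* With $c_u=-\int_0^1f_y(\cdot,\bar y+tz,u)\,dt\ge0$, we have

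$$
Az+c_uz=g\ \text{ in }\Omega,\qquad\partial_{n_A}z=0\ \text{ on }\Gamma. \tag{2.6}
$$

Hence $|z|\le G|g|$ by the comparison principle. Put $\bar c=-f_y(\cdot,\bar y,\bar u)$. Testing (2.3) with $z$ and (2.6) with $\bar\varphi$ gives

$$
\int_\Omega L_y(x,\bar y)z\,dx=D(u)+\int_\Omega\bar\varphi(\bar c-c_u)z\,dx .
$$

The left-hand side differs from $J(u)-J(\bar u)$ by at most $C\|z\|_2^2$, and $|\bar c-c_u|\le C(|v|+|z|)$. This proves (2.4). For (2.5), write $R_2=\int_\Omega|g|\,G^*G|g|\,dx$ and use the $L^p$–$L^\infty$ bounds for $G$ and $G^*$. □

We say that a measurable function $\omega\ge0$ *has exponent* $\gamma\in(0,\infty)$ if, for some $K>0$,

$$
|\{x\in\Omega:\omega(x)<\varepsilon\}|\le K\varepsilon^\gamma\qquad\forall\varepsilon>0 .
$$

It has exponent $\infty$ if $\operatorname{ess\,inf}\omega>0$. A function with exponent $\gamma$ also has every smaller exponent. The next lemma is the argument of [5, Proposition 2.7] and [4, Theorem 5.2].

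**Lemma 2.4.** *If $\omega$ has exponent $\gamma<\infty$, then*

$$
\|w\|_1^{1+1/\gamma}\le C\|w\|_\infty^{1/\gamma}\int_\Omega\omega|w|\,dx\qquad\forall w\in L^\infty(\Omega).
$$

*Proof.* We have $\|w\|_1\le\varepsilon^{-1}\int_\Omega\omega|w|\,dx+K\varepsilon^\gamma\|w\|_\infty$. For $w\neq0$, choose $\varepsilon$ so that the last term equals $\|w\|_1/2$. □

## 3. Optimality conditions and main results

We call $\bar u$ an *$L^q$-local solution* if it minimizes $J$ on the intersection of $\mathcal U_{ad}$ with some $L^q(\Omega)$-ball around $\bar u$. Since $\mathcal U_{ad}$ is bounded in $L^\infty(\Omega)$, this notion is the same for all $q\in[1,\infty)$. It implies $L^\infty$-local optimality.

We consider four hypotheses, each required for a.a. $x\in\Omega$ and all $s\in[\alpha,\beta]$.

- **(H1)** Stationarity: $\sigma(x)(s-\bar u(x))\ge0$.
- **(H2)** Pontryagin's principle: $h(x,s)\ge0$.
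- **(H3)** Stationarity and convexity: (H1) holds and $\partial_s^2h(x,s)\ge0$.
- **(H4)** Stationarity and uniform convexity: (H1) holds and $\partial_s^2h(x,s)\ge\nu$ for a constant $\nu>0$.

Each implies the preceding one. The convexity condition in (H4) is [4, (6.1)]. We write $(\mathrm S_\gamma)$ for the structural assumption that $|\sigma|$ has exponent $\gamma$.

A hypothesis is called *sufficient in $L^q$* if, in every problem satisfying Assumptions 1–3 with the given $n$ and $p$, every admissible control that fulfills it is an $L^q$-local solution.

**Theorem 3.1.** *Let $\gamma\in(0,\infty]$. Each hypothesis below, combined with $(\mathrm S_\gamma)$, is sufficient if and only if $\gamma$ lies in the stated range.*

| Hypothesis | Sufficient in $L^\infty$ | Sufficient in $L^q$, $1\le q<\infty$ |
|---|---|---|
| (H1) | $\gamma=\infty$ | for no $\gamma$ |
| (H2) | $\gamma\ge\gamma_P$ | $\gamma\ge\gamma_P$ |
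| (H3), $n=2$ | $\gamma\ge1$ | $\gamma>1$ |
| (H3), $n\ge3$ | $\gamma>1$ and $\gamma\ge\gamma_C$ | $\gamma>1$ and $\gamma\ge\gamma_C$ |

*Hypothesis (H4) is sufficient in every $L^q$, $1\le q\le\infty$, without $(\mathrm S_\gamma)$.*

Note that $\gamma_C>1$ precisely when $n\ge4$, or $n=3$ and $p<3$.

A stationary control satisfying $(\mathrm S_\gamma)$ is bang-bang. The following condition, with $1\le\theta<\infty$ and $0<\gamma<\infty$, also covers controls with values in $(\alpha,\beta)$ when $\theta\geq2$:

$$
(\mathrm W_{\theta,\gamma})\qquad h(x,s)\ge\omega(x)|s-\bar u(x)|^\theta\quad\text{for some }\omega\text{ with exponent }\gamma .
$$

Again, the inequality is required for a.a. $x$ and all $s\in[\alpha,\beta]$. For instance, stationarity and the degenerate Legendre–Clebsch condition $\partial_s^2h\ge2\omega$ imply $(\mathrm W_{2,\gamma})$.

**Theorem 3.2.** *Let $1\le q<\infty$. Condition $(\mathrm W_{\theta,\gamma})$ is sufficient in $L^q$ if and only if*

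$$
\gamma\ge\gamma_P\qquad\text{or}\qquad\big(\gamma\ge\gamma_C\ \text{ and }\ \gamma>\max\{1,\theta-1\}\big). \tag{3.1}
$$

Sufficiency is proved in sections 5 and 6, and necessity in section 7.

## 4. Sign and zeros of the adjoint state

**Lemma 4.1.** *The adjoint state has the following properties.*

1. *If neither $\bar\varphi>0$ a.e. nor $\bar\varphi<0$ a.e., then $|\{|\bar\varphi|<\varepsilon\}|\ge c\varepsilon$ for some $c>0$ and all small $\varepsilon>0$.*
2. *If $\bar\varphi$ does not change sign, there is a bounded nondecreasing function $e\ge0$ with $e(r)\to0$ as $r\to0$ such that*
$$
|\bar\varphi(\xi)|\le C|\bar\varphi(x)|+e(|x-\xi|)\,|x-\xi|^\mu\qquad\forall x,\xi\in\bar\Omega. \tag{4.1}
$$
3. *If $|\bar\varphi|$ has exponent $\gamma_P$, then $\bar\varphi$ has no zero in $\bar\Omega$.*

*Proof.* Let $\psi\in L^p(\Omega)$ be the right-hand side of (2.3).

1. The claim is clear if $|\{\bar\varphi=0\}|>0$. Otherwise $\bar\varphi$ takes both signs, and we use De Giorgi's truncation argument. There is $\delta>0$ such that both $\{\bar\varphi\ge\varepsilon\}$ and $\{\bar\varphi\le-\varepsilon\}$ have measure at least $\delta$ for all small $\varepsilon$. Testing (2.3) with $T=\max\{-\varepsilon,\min\{\bar\varphi,\varepsilon\}\}$ gives $\|\nabla T\|_2^2\le C\varepsilon\|\psi\|_1$. Let $T_\Omega$ be the mean of $T$. By Poincaré's inequality,
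$$
2\delta\varepsilon\le\|T-T_\Omega\|_1\le C\|\nabla T\|_1\le C\varepsilon^{1/2}|\{|\bar\varphi|<\varepsilon\}|^{1/2}.
$$

2. If $2|x-\xi|\le r_0$, apply Lemma 2.1 to $|\bar\varphi|=\pm G^*\psi$ with radius $2|x-\xi|$. This gives (4.1) with
$$
e(r)=C\sup_{x\in\bar\Omega}\|\psi\|_{L^p(\Omega_{2Nr}(x))},
$$
which tends to zero because $p<\infty$. For $r>r_0/2$, let $e$ be a sufficiently large constant.

3. Since $\gamma_P>1$, part 1 shows that $\bar\varphi$ does not change sign. If $\bar\varphi(x)=0$, then $|\bar\varphi|\le e(r)r^\mu$ on $\Omega_r(x)$ by (4.1). Consequently,
$$
cr^n\le|\Omega_r(x)|\le K\big(e(r)r^\mu\big)^{\gamma_P}=Ke(r)^{\gamma_P}r^n,
$$
which fails for small $r$. □

Part 1 limits the growth that any sufficient condition can deliver. We call $\bar y$ *extremal* if either $\bar y\le y_u$ in $\Omega$ for all $u\in\mathcal U_{ad}$, or $\bar y\ge y_u$ in $\Omega$ for all $u\in\mathcal U_{ad}$. There are at most two such states, and they do not depend on $L$.

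**Theorem 4.2.** *The state $\bar y$ is extremal in each of the following cases.*

1. *(H2) holds and $|\bar\varphi|$ has an exponent $\gamma>1$.*
2. *$n\le3$, and $J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_q^m$ for all admissible $u$ in an $L^q(\Omega)$-ball around $\bar u$, where $\kappa>0$, $1\le q<\infty$, and $0<m<2q$.*

*Proof.* If (H2) holds and $\bar\varphi>0$ a.e., then $g\ge0$ for every $u$, so $z\ge0$ by (2.6). The case $\bar\varphi<0$ a.e. is symmetric. Together with Lemma 4.1, this settles case 1.

In case 2, let $u$ equal a constant $s\in[\alpha,\beta]$ on a set $E$ of small measure, and let $u=\bar u$ elsewhere. Lemma 2.3 gives $\int_Eh(x,s)\,dx\ge-C|E|^{1+1/p}$. Since $E$ is arbitrary and $h$ is continuous in $s$, (H2) follows.

Suppose that neither $\bar\varphi>0$ a.e. nor $\bar\varphi<0$ a.e. For small $\varepsilon$, choose $E\subset\{|\bar\varphi|<\varepsilon\}$ with $|E|=c\varepsilon$. On $E$, let $u(x)$ be an endpoint of $[\alpha,\beta]$ farthest from $\bar u(x)$, and let $u=\bar u$ elsewhere. Then $D(u)\le C\varepsilon^2$ and $R_1=\int_E|\bar\varphi||v|\,G|g|\,dx\le C\varepsilon^2$. Also $R_2\le C\varepsilon^2$, by (2.2) with $\ell=n$. The growth condition now gives $\varepsilon^{m/q}\le C\varepsilon^2$, which is false for small $\varepsilon$. □

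## 5. Sufficient conditions for $L^q$-local solutions

In this section, $o(1)$ denotes a quantity that tends to zero as $\|u-\bar u\|_1\to0$, uniformly for $u\in\mathcal U_{ad}$. Under (H2), we have $D(u)=\int_\Omega|\bar\varphi||g|\,dx\ge0$.

**Theorem 5.1.** *Suppose that (H2) holds and that $|\bar\varphi|$ has exponent $\gamma_P$. Then*

$$
J(u)-J(\bar u)=(1+o(1))\,D(u). \tag{5.1}
$$

*In particular, (H2) and $(\mathrm S_\gamma)$ with $\gamma\ge\gamma_P$ imply that $\bar u$ is an $L^1$-local solution.*

*Proof.* By Lemma 4.1, $\min_{\bar\Omega}|\bar\varphi|>0$. Thus $\|g\|_1\le CD(u)$, and (5.1) follows from Lemma 2.3. For the last assertion, use $|\sigma|\le C|\bar\varphi|$. □

The next theorem allows $\bar\varphi$ to vanish and is the main result of this section.

**Theorem 5.2.** *Suppose that $(\mathrm W_{\theta,\gamma})$ and (3.1) hold. Then (5.1) holds. Moreover, there are $\varepsilon,\kappa>0$ such that*

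$$
J(u)-J(\bar u)\ge\tfrac12D(u)\ge\kappa\|u-\bar u\|_\theta^{\theta(1+1/\gamma)} \tag{5.2}
$$

*for all $u\in\mathcal U_{ad}$ with $\|u-\bar u\|_1\le\varepsilon$ or $\|y_u-\bar y\|_1\le\varepsilon$.*

*Proof.* We abbreviate $D=D(u)$ and divide the proof into four steps.

*Step 1: consequences of the hypothesis.* Clearly (H2) holds. Inserting an endpoint farthest from $\bar u(x)$ into $(\mathrm W_{\theta,\gamma})$ gives $\omega\le C|\bar\varphi|$. Hence $|\bar\varphi|$ has exponent $\gamma>1$. By Lemma 4.1, either $\bar\varphi>0$ a.e. or $\bar\varphi<0$ a.e., and (4.1) is available.

Set $E_t=\{|v|>t\}$. Apply Lemma 2.4 to $g$ with the weight $|\bar\varphi|$, and to $\chi_{E_t}$ and $|v|^\theta$ with the weight $\omega$. We obtain

$$
\|g\|_1^{1+1/\gamma}\le CD,\qquad |E_t|^{1+1/\gamma}\le Ct^{-\theta}D,\qquad\|v\|_\theta^{\theta(1+1/\gamma)}\le CD. \tag{5.3}
$$

If $\gamma\ge\gamma_P$, then (5.1) follows from Theorem 5.1. In Steps 2 and 3 we therefore assume the second alternative in (3.1). With $a=n/\gamma$, it reads

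$$
a<n,\qquad a\le\mu+2,\qquad\theta<\gamma+1 .
$$

*Step 2: estimate of $R_2$.* Since $\mu<2$, we can choose $\ell$ with $a<\ell<\min\{n,4\}$. The functions $g$ are uniformly bounded, so (2.2) and (5.3) give

$$
R_2\le C\|g\|_1^{1+\ell/n}\le C\|g\|_1^{(\ell-a)/n}D=o(1)D .
$$

*Step 3: estimate of $R_1$.* If $n=2$, take $d=\mu/2$ in Lemma 2.2. Then $\mu-d\ge a-n$ in every dimension. Since $d<n-1$, Hölder's inequality gives $\int_\Omega|x-\xi|^{-d}|v(\xi)|\,d\xi\le C\|v\|_n$. Combining (2.1) with (4.1), we find

$$
G^*(|\bar\varphi||v|)(x)\le C\|v\|_n|\bar\varphi(x)|+CI(x), \tag{5.4}
$$

where

$$
I(x)=\int_\Omega e(|x-\xi|)\,|x-\xi|^{\mu-d}\,|v(\xi)|\,d\xi .
$$

Let $\delta>0$. Because $e(r)\to0$ as $r\to0$, there is $C_\delta$ such that

$$
e(r)r^{\mu-d}\le\delta r^{a-n}+C_\delta\qquad\text{for }0<r\le\operatorname{diam}\Omega .
$$

For any measurable set $E$, comparison with the ball of the same measure centered at $x$ gives $\int_E|x-\xi|^{a-n}\,d\xi\le C|E|^{1/\gamma}$. Writing $|v|=\int_0^{\beta-\alpha}\chi_{E_t}\,dt$ and using (5.3), we get

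$$
\begin{aligned}
I(x)&\le\int_0^{\beta-\alpha}\big(C\delta+C_\delta|E_t|^{1-1/\gamma}\big)|E_t|^{1/\gamma}\,dt\\
&\le CD^{1/(\gamma+1)}\int_0^{\beta-\alpha}\big(\delta+C_\delta|E_t|^{1-1/\gamma}\big)\,t^{-\theta/(\gamma+1)}\,dt .
\end{aligned}
$$

The function $t^{-\theta/(\gamma+1)}$ is integrable, and $|E_t|\le\min\{|\Omega|,\|v\|_1/t\}$. By dominated convergence, the part of the last integral containing $C_\delta$ is $o(1)$. As $\delta$ is arbitrary, $\|I\|_\infty=o(1)D^{1/(\gamma+1)}$.

Now multiply (5.4) by $|g|$ and integrate. The first inequality in (5.3) yields

$$
R_1\le C\|v\|_nD+o(1)D^{1/(\gamma+1)}\|g\|_1=o(1)D .
$$

With Step 2 and (2.4), this proves (5.1).

*Step 4: growth.* For small $\|v\|_1$, (5.2) follows from (5.1) and (5.3). By Step 1 and (H2), $g$ does not change sign. Testing (2.6) with the constant $1$ therefore gives

$$
\|g\|_1=\Big|\int_\Omega(a_0+c_u)z\,dx\Big|\le C\|z\|_1 .
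$$

Hence $\|v\|_\theta^{\theta(1+1/\gamma)}\le CD\le C\|z\|_1$. Thus $\|v\|_1$ is small whenever $\|z\|_1$ is small. □

**Corollary 5.3.** *The following inequalities hold for all $u\in\mathcal U_{ad}$ for which $\|u-\bar u\|_1$ or $\|y_u-\bar y\|_1$ is sufficiently small.*

1. *Under (H3) and $(\mathrm S_\gamma)$ with $1<\gamma<\infty$ and $\gamma\ge\gamma_C$, there is $\kappa>0$ such that*
$$
J(u)\ge J(\bar u)+\kappa\|u-\bar u\|_1^{1+1/\gamma}.
$$
2. *Under (H4) alone,*
$$
J(u)\ge J(\bar u)+\frac12\int_\Omega|\sigma||u-\bar u|\,dx+\frac\nu4\|u-\bar u\|_2^2 .
$$

*Proof.* Under (H3), we have $h(x,s)\ge|\sigma(x)||s-\bar u(x)|$, so $(\mathrm W_{1,\gamma})$ holds. Under (H4),

$$
h(x,s)\ge|\sigma(x)||s-\bar u(x)|+\frac\nu2|s-\bar u(x)|^2,
$$

so $(\mathrm W_{2,\gamma_P})$ holds with $\omega=\nu/2$. In both cases, apply (5.2). □

*Remark 5.4.* Part 2, combined with [4, Theorem 5.2], contains both conclusions of [4, Theorem 6.1]. One can also see directly why the second-order hypothesis of that theorem is automatic. Under (H4), $\bar\varphi$ has no zero, so every critical direction $v$ satisfies $f_u(\cdot,\bar y,\bar u)v=0$. Its linearized state then vanishes, and $J''(\bar u)v^2=\int_\Omega\partial_s^2h(x,\bar u)v^2\,dx\ge\nu\|v\|_2^2$.

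By Theorem 4.2, the state $\bar y$ is extremal in all results of this section.

## 6. Sufficient conditions for $L^\infty$-local solutions

Two entries of the table in Theorem 3.1 are not covered by section 5. For $n\le3$, the first is [4, Theorem 5.3]. The second allows the adjoint state to change sign.

**Theorem 6.1.** *The control $\bar u$ is a strict $L^\infty$-local solution in each of the following cases.*

1. *(H1) and $(\mathrm S_\infty)$ hold.*
2. *(H3) and $(\mathrm S_1)$ hold, and either $n=2$, or $n=3$ and $\bar\varphi$ is Lipschitz continuous.*

*Proof.* In case 1, Taylor's formula gives $D(u)\ge(\operatorname{ess\,inf}|\sigma|-C\|v\|_\infty)\|v\|_1$. By (2.5), $R_1+R_2\le C\|v\|_\infty\|v\|_1$, and the claim follows from (2.4).

In case 2, we can choose $d$ in Lemma 2.2 so that $|\bar\varphi(\xi)|\le|\bar\varphi(x)|+C|x-\xi|^d$. Then (2.1), and (2.2) with $\ell=n$, give

$$
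R_1+R_2\le C\|v\|_\infty D(u)+C\|v\|_1^2 .
$$

Lemma 2.4 and (H3) imply

$$
\|v\|_1^2\le C\|v\|_\infty\int_\Omega|\sigma||v|\,dx\le C\|v\|_\infty D(u).
$$

Thus $J(u)-J(\bar u)\ge\frac12D(u)\ge c\|v\|_1^2$ when $\|v\|_\infty$ is small. □

## 7. Sharpness of the exponents

All counterexamples have the same form. We take $\Omega=B_1$, where $B_r=B_r(0)$, together with $[\alpha,\beta]=[0,1]$ and $Ay=-\operatorname{div}(\mathbf a\nabla y)+y$. The matrix $\mathbf a$ is symmetric, and it is the identity except in Example 7.3.

Given $\varphi\in H^1(\Omega)$ with $\psi:=A\varphi\in L^p(\Omega)$ and $\partial_{n_A}\varphi=0$, and given $F$ with $F(x,0)=0$, consider

$$
J(u)=\int_\Omega\Big(\frac12y_u^2+\psi y_u\Big)dx,\qquad Ay+uy=F(x,u)\ \text{ in }\Omega,\quad\partial_{n_A}y=0\ \text{ on }\Gamma. \tag{7.1}
$$

If $\psi\in L^2(\Omega)$, then $J$ is, up to a constant, the tracking functional with target $y_d=-\psi$.

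In [4], the inequality $f_y\le0$ is imposed for all real $u$. To meet this requirement, replace $A$ by $A-\frac12$ and take $f=F(x,u)-(\frac12+\zeta(u))y$, where $\zeta\ge-\frac12$ is smooth and $\zeta(u)=u$ on $[0,1]$. The problem is unchanged, and for $n\le3$ the examples then satisfy Assumptions 1–3 of [4].

The reference control is $\bar u=0$. For it,

$$
\bar y=0,\qquad J(\bar u)=0,\qquad\bar\varphi=\varphi,\qquad h(x,s)=\varphi(x)F(x,s),\qquad\sigma=\varphi F_u(\cdot,0).
$$

Write $y=y_u$ and $g=F(\cdot,u)$. Testing the state equation with $\varphi$ gives the exact identity

$$
J(u)=\int_\Omega\varphi g\,dx-\int_\Omega\varphi uy\,dx+\frac12\|y\|_2^2 . \tag{7.2}
$$

The last term will be estimated by $|y|\le G|g|$ and (2.2). In particular,

$$
\|G\chi_{B_r}\|_2^2\le C_\ell\, r^{n+\ell}\qquad\text{if }0<\ell\le n\text{ and }\ell<4 . \tag{7.3}
$$

If $g\ge0$, then $y\ge0$. If in addition $\mathbf a=I$, then

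$$
y(x)\ge c\int_\Omega|x-\xi|^{2-n}g(\xi)\,d\xi\ge c'\|g\|_1\qquad\forall x\in\Omega. \tag{7.4}
$$

To see this, let $\Phi$ be the decaying fundamental solution of $-\Delta+2$ in $\mathbb R^n$, and extend $g$ by zero. The function $\Phi$ is radially decreasing and $\Omega$ is convex, so $\partial_n(\Phi*g)\le0$ on $\Gamma$. Since $-\Delta y+2y\ge g$, comparison gives $y\ge\Phi*g$. Finally, $\Phi(x)\ge c|x|^{2-n}$ for $|x|\le2$.

For $a>\mu$, let $\varphi_a$ be smooth and positive on $\bar\Omega\setminus\{0\}$, equal to $|x|^a$ in $B_{1/4}$, and equal to $1$ outside $B_{1/2}$. The inequality $a>\mu$ ensures $\varphi_a\in W^{2,p}(\Omega)$. The function $\varphi_a$ has exponent $n/a$.

**Example 7.1** (a bilinear problem below $\gamma_C$). Let $1<\gamma<\gamma_C$, so that $\mu+2<n/\gamma<n$. Choose $m$, $a$, and $\lambda>0$ with

$$
\mu<m<2,\qquad m+2<a,\qquad a+\lambda=n/\gamma .
$$

Let $\chi:\mathbb R^n\setminus\{0\}\to[0,1]$ be smooth and homogeneous of degree zero, with

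$$
\chi=0\ \text{ on }\ \Sigma_0=\{x_1<-|x|/2\},\qquad\chi=1\ \text{ on }\ \Sigma_1=\{x_1>|x|/2\}.
$$

In $B_{1/4}$, define

$$
\varphi=|x|^a+\chi|x|^m,\qquad b=|x|^\lambda\big(1-\chi+|x|^{a-m}\big).
$$

Extend both functions smoothly and positively, with value $1$ outside $B_{1/2}$. Since $m>\mu$, we have $\varphi\in W^{2,p}(\Omega)$. Take $F(x,u)=b(x)u$, so that the state equation is

$$
-\Delta y+y=u\,(b-y).
$$

The switching function $\sigma=\varphi b$ satisfies $\sigma\ge|x|^{a+\lambda}=|x|^{n/\gamma}$ in $B_{1/4}$. Hence (H3) and $(\mathrm S_\gamma)$ hold. On $B_{1/4}\cap(\Sigma_0\cup\Sigma_1)$, we also have $\sigma\le2|x|^{a+\lambda}$.

Thus a perturbation is cheap to first order on both cones. On $\Sigma_0$ it produces a comparatively large state, and on $\Sigma_1$ this state meets a comparatively large adjoint state. To exploit this, fix $\delta\in(0,1]$ and let $u=\delta$ on $B_r\cap(\Sigma_0\cup\Sigma_1)$ and $u=0$ elsewhere. Then

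$$
\int_\Omega\varphi g\,dx\le C\delta r^{n+a+\lambda}.
$$

The cone $\Sigma_0$ gives $\int_{B_r}g\,dx\ge c\delta r^{n+\lambda}$. By (7.4), $y\ge c\delta r^{2+\lambda}$ on $B_r$. Integrating over $B_r\cap\Sigma_1$, we obtain

$$
\int_\Omega\varphi uy\,dx\ge c\delta^2r^{n+m+2+\lambda}.
$$

Finally, $0\le g\le2\delta r^\lambda\chi_{B_r}$, so (7.3) with $\ell=m+2$ gives $\|y\|_2^2\le C\delta^2r^{n+m+2+2\lambda}$. By (7.2),

$$
J(u)\le\delta r^{n+m+2+\lambda}\big(Cr^{a-m-2}+C\delta r^\lambda-c\delta\big)<0
$$

for small $r$. Since $\delta$ is arbitrary, $\bar u$ is not an $L^\infty$-local solution.

We note that $b\in W^{1,s}(\Omega)$ for some $s>n$, and that $\tilde y=b-y$ solves $-\Delta\tilde y+\tilde y+u\tilde y=-\Delta b+b$. For $n=3$ and $p=2$, this is a bilinear tracking problem of the kind treated in [6, section 3.1]. So in that class, too, no exponent below $6/5$ can replace a second-order condition.

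**Example 7.2** (exponents $\gamma\le1$). Let $n\le3$, $\gamma\le1$, $a=n/\gamma$, and $\varphi=\varphi_a$. Fix $x^*$ with $|x^*|=3/4$. For $T\ge1$, take $F(x,u)=b(x)u$, where

$$
b=1\ \text{ in }B_{1/2},\qquad b(x)=T^{-n-a}|x-x^*|^a\ \text{ elsewhere}.
$$

Then (H3) and $(\mathrm S_\gamma)$ hold. For $Tr<1/4$, let $u=\delta$ on $B_r\cup B_{Tr}(x^*)$ and $u=0$ elsewhere. With constants independent of $T$, $\delta$, and $r$,

$$
\int_\Omega\varphi g\,dx\le C\delta r^{n+a},\qquad c\delta r^n\le\|g\|_1\le C\delta r^n .
$$

Use (7.4) on $B_{Tr}(x^*)$, where $\varphi=1$, and (2.2) with $\ell=n$. This gives

$$
J(u)\le\delta r^{2n}\big(Cr^{a-n}+C\delta-c\delta T^n\big).
$$

Fix $T$ with $cT^n>2C$. Taking $\delta=1$ and $r\to0$ shows that $\bar u$ is not an $L^1$-local solution. If $\gamma<1$, then $a>n$ and any $\delta\in(0,1]$ can be used, so $\bar u$ is not an $L^\infty$-local solution either.

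**Example 7.3** (the exponent $\gamma=1$ in three dimensions). Let $n=3$. We show that (H3) and $(\mathrm S_1)$ do not imply $L^\infty$-local optimality, even for a bounded target. By Theorem 6.1, the adjoint state cannot be Lipschitz continuous. We use coefficients with different radial and tangential parts, as in Meyers' example [12], and let the tangential part oscillate slowly.

Put $\vartheta=\exp(-10\pi)$ and $\eta=\vartheta/4$. Define $c_0,c_1$ by $c_0-c_1=\frac12$ and $c_0+c_1=3-\eta$, and set

$$
S(\tau)=\tau\Big(c_0+c_1\sin\frac{\log\tau}{10}\Big),\qquad P(r)=\exp\big(-S(\log(1/r))\big)\quad\text{for }0<r\le\tfrac14 .
$$

For $\tau\ge1$, we have $\frac38\le S'\le4$ and $|S''|\le\frac14$. Hence $P$ is increasing, $rP'/P\le4$, and

$$
r^{3-\eta}\le P(r)\le r^{1/2}.
$$

Extend $P$ smoothly and positively to $(0,1]$, with $P=1$ on $[\frac12,1]$. Define

$$
k(r)=\tfrac12\big((S')^2+S'-S''\big)(\log(1/r))\ \text{ for }r<\tfrac14,\qquad k(r)=1\ \text{ for }r\ge\tfrac14 .
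$$

Then $\frac18\le k\le11$. With $\hat x=x/|x|$, let

$$
\mathbf a(x)=\hat x\otimes\hat x+k(|x|)(I-\hat x\otimes\hat x),\qquad\varphi(x)=P(|x|)\,\hat x_1 .
$$

For $0<r=|x|<\frac14$, spherical coordinates give

$$
\operatorname{div}(\mathbf a\nabla\varphi)=\Big(P''+\frac2rP'-\frac{2k}{r^2}P\Big)\hat x_1=0 .
$$

Since $|\nabla\varphi|\le C|x|^{-1/2}$, we have $\varphi\in H^1(\Omega)$, and the equation holds weakly across the origin. The normal flux $P'\hat x_1$ is continuous across $|x|=\frac14$ and vanishes on $\Gamma$. Therefore $\psi=A\varphi\in L^\infty(\Omega)$.

For $j\ge1$, put

$$
\tau_j=\exp(5\pi+20\pi j),\qquad\rho_j=\exp(-\tau_j),\qquad r_j=\rho_j^\vartheta .
$$

Then $4r_{j+1}<\rho_j<r_j/4$, and

$$
P(\rho_j)=\rho_j^{3-\eta},\qquad P(r_j)=r_j^{1/2}.
$$

The sets

$$
V_j=\{\rho_j/2<|x|<\rho_j,\ x_1>0\},\qquad W_j=B_{\rho_j}\big((r_j,0,0)\big)
$$

are pairwise disjoint and lie in $B_{1/4}\cap\{x_1>0\}$. On $W_j$, we have $\varphi\ge cr_j^{1/2}$. Take $F(x,u)=b(x)u$ with

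$$
b=\rho_j^{3-\eta}/\varphi\ \text{ on }W_j,\qquad b=\operatorname{sign}x_1\ \text{ outside }\textstyle\bigcup_jW_j .
$$

The function $b$ is bounded and $\sigma=\varphi b\ge0$, so (H3) holds. On the unit sphere, the set $\{|\hat x_1|<t\}$ has area at most $4\pi t$. Consequently,

$$
|\{\sigma<\varepsilon\}|\le4\pi\varepsilon\int_0^1\frac{r^2}{P(r)}\,dr+\sum_{j:\ \rho_j^{3-\eta}<\varepsilon}|W_j|\le C\varepsilon\Big(1+\sum_j\rho_j^\eta\Big).
$$

This proves $(\mathrm S_1)$.

Fix $\delta\in(0,1]$, and let $u=\delta$ on $V_j\cup W_j$ and $u=0$ elsewhere. Then $g\ge0$, $y\ge0$, and

$$
\int_\Omega\varphi g\,dx\le C\delta\rho_j^{6-\eta},\qquad\|y\|_2\le C\|g\|_1\le C\delta\rho_j^3 .
$$

Let $G_0$ be the Dirichlet solution operator of $-\operatorname{div}(\mathbf a\nabla\cdot)$ in $B_1$. Its kernel is at most $C|x-\xi|^{-1}$, and it is at least $c|x-\xi|^{-1}$ when $|x-\xi|\le\frac12\operatorname{dist}(\xi,\Gamma)$ [10, Theorem 1.1]. By comparison,

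$$
y\ge G_0g-2G_0y\ge G_0g-C\|y\|_2 .
$$

Since $g=\delta$ on $V_j$, it follows that $y\ge c\delta\rho_j^3/r_j$ on $W_j$ for large $j$. Moreover, $\varphi uy\ge0$ in $\Omega$. Hence

$$
\int_\Omega\varphi uy\,dx\ge c\delta^2\rho_j^6r_j^{-1/2}=c\delta^2\rho_j^{6-2\eta}.
$$

This term dominates the other two in (7.2), so $J(u)<0$ for large $j$. Thus $\bar u$ is not an $L^\infty$-local solution.

**Example 7.4** (Pontryagin's principle below $\gamma_P$). Let $\gamma<\gamma_P$. Choose $a>\mu$ and $\lambda>0$ with $a+2\lambda=n/\gamma$, and take

$$
\varphi=\varphi_a,\qquad F(x,u)=u\big[(u-|x|^\lambda)^2+\exp(-1/|x|)\big].
$$

For $x\ne0$, the value $s=0$ is the unique minimizer of $h(x,\cdot)$ on $[0,1]$. In addition, $\sigma\ge\varphi_a|x|^{2\lambda}$. Thus (H2) and $(\mathrm S_\gamma)$ hold.

Fix $\delta\in(0,1]$, and choose $t\in(0,1)$ with $t(n+a+\lambda)<\min\{a,1\}$. For small $r$, put $\rho=r^t$ and

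$$
u=\delta\ \text{ on }B_r,\qquad u(x)=|x|^\lambda\ \text{ on }B_{2\rho}\setminus B_\rho,\qquad u=0\ \text{ elsewhere}.
$$

Once $(2\rho)^\lambda\le\delta/2$, we have $\|u\|_\infty=\delta$ and $\delta^3/4\le g\le2$ on $B_r$. On the annulus, $0\le g\le\exp(-1/(2\rho))$, which decays faster than any power of $r$. Using (7.3) with $\ell=1$ and (7.4), we obtain, with constants depending on $\delta$,

$$
\int_\Omega\varphi g\,dx\le Cr^{n+a},\qquad\|y\|_2^2\le Cr^{n+1},\qquad\int_\Omega\varphi uy\,dx\ge cr^n\rho^{n+a+\lambda}.
$$

By the choice of $t$, $J(u)<0$ for small $r$. Thus $\bar u$ is not an $L^\infty$-local solution.

**Example 7.5** (stationarity alone). Take $\varphi=1$ and $F(x,u)=b(x)u-u^2$ with a bounded function $b\ge0$. Then (H1) holds and $\sigma=b$. If $b\le\delta/2$ on $B_r$, Lemma 2.3 gives

$$
J(\delta\chi_{B_r})\le-\frac{\delta^2}2|B_r|+C|B_r|^{1+1/p},
$$

which is negative for small $r$.

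For $b(x)=1/(1-\log|x|)$, condition $(\mathrm S_\gamma)$ holds for every finite $\gamma$, and every $\delta\in(0,1]$ can be used. Hence $\bar u$ is not an $L^\infty$-local solution. For $b=\frac12$, condition $(\mathrm S_\infty)$ holds, and the choice $\delta=1$ shows that $\bar u$ is not an $L^1$-local solution.

**Example 7.6** (a flat Hamiltonian). Suppose that $\max\{1,n/4\}<\gamma<\gamma_P$ and $\gamma\le\theta-1$. Then $\theta>2$, and $a=n/\gamma$ satisfies

$$
\mu<a<\min\{n,4\},\qquad a\theta\ge n+a .
$$

Take $\varphi=\varphi_a$ and, for $T\ge1$,

$$
F(x,u)=u\ \text{ for }x\in B_{1/2},\qquad F(x,u)=|u/T|^\theta\ \text{ otherwise}.
$$

Condition $(\mathrm W_{\theta,\gamma})$ holds with $\omega=T^{-\theta}\varphi_a$. For small $r$, let $u=1$ on $B_r$, $u=Tr^a$ outside $B_{1/2}$, and $u=0$ elsewhere. Then $\chi_{B_r}\le g\le\chi_{B_r}+r^{n+a}$. By (7.2), (7.3) with $\ell=a$, and (7.4),

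$$
J(u)\le(C-cT)\,r^{n+a},
$$

with $c$ and $C$ independent of $T$ and $r$. Fix $T>C/c$ and let $r\to0$. It follows that $\bar u$ is not an $L^1$-local solution.

*Proof of Theorem 3.1.* The sufficiency statements follow from Theorem 5.1, Corollary 5.3, and Theorem 6.1, since $\gamma_C<1$ for $n=2$. Necessity in the rows (H1) and (H2) follows from Examples 7.5 and 7.4, respectively.

Consider (H3). If $\gamma_C>1$, Example 7.1 excludes every $\gamma\in(1,\gamma_C)$ in both columns, and hence every $\gamma<\gamma_C$. If $\gamma_C\le1$, then $n\le3$, and Example 7.2 excludes $\gamma\le1$ for finite $q$ and $\gamma<1$ for $q=\infty$. The remaining case $n=3$, $\gamma=1$, $q=\infty$ is excluded by Example 7.3. □

*Proof of Theorem 3.2.* Sufficiency is Theorem 5.2. Suppose that (3.1) fails, so that in particular $\gamma<\gamma_P$. If $\gamma<\gamma_C$ or $\gamma\le1$, use Example 7.1 or 7.2 as in the preceding proof. In those examples, $h(x,s)=\sigma(x)s\ge\sigma(x)s^\theta$ on $[0,1]$, so $(\mathrm W_{\theta,\gamma})$ holds. Otherwise $\gamma>\max\{1,n/4\}$ and $\gamma\le\theta-1$, and Example 7.6 applies. □

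*Remark 7.7.* In Examples 7.1–7.5, $\sigma\ne0$ a.e., so the critical cone of [4] is $\{0\}$. Adding the hypothesis that $J''(\bar u)$ is positive on nonzero critical directions would therefore change no entry of the table in Theorem 3.1.
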